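# Structural Robustness Verification Is Hard for Typical Graph Neural Networks with Three Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact verifiers for graph neural networks (GNNs) decide whether a few edge insertions and deletions can change the class of a node. Lu, Tan and Benedikt proved this problem coNP-complete, using one hand-built GNN each for sum and mean aggregation, and an instance-dependent GNN for max aggregation. We show that the weights need not be designed at all. Call a GNN *responsive* if an associated feedforward network changes its prediction along some line segment, with positive winning scores. Wide Gaussian GNNs are responsive with high probability. With three or more layers and rational weights, robustness is strongly coNP-complete for every responsive sum GNN, and for every responsive mean or max GNN outside an explicit algebraic hypersurface. For mean and max, hardness holds with a fixed finite set of features and a constant gap in the output. Three layers are necessary: with two layers, the corresponding problems are solvable in polynomial time.

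## 1 Introduction

The prediction of a GNN at a node depends on the edges around it, so an adversary who can edit a few edges may be able to change it. *Structural robustness verification* asks whether such an attack exists. Current exact verifiers either translate the question into mixed integer programming [7, 8], or search over the edges while pruning with a polynomial time partial oracle [9]. Both approaches take exponential time in the worst case.

Lu, Tan and Benedikt [9] account for this cost by proving that robustness is coNP-complete. Their reductions start from subset-sum, and so they need exponentially large features. For sum and for mean they construct one hard GNN. For max, the GNN depends on the subset-sum instance. More recently, Sandrock, Gärtner and Malhotra [13] proved hardness of a closely related problem for a fixed graph classifier, even on graphs without features. Their classifier is compiled from a logical sentence written for the reduction.

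These results leave open whether verification is hard for a network whose weights were chosen for some other purpose. We show that it is, for all three aggregation functions, under a mild condition that we call responsiveness. We also determine the depth at which hardness begins.

| | Hardness in [9] | Hardness for $L\ge3$ layers (Theorem 1) | $L\le2$ layers (Theorem 2) |
|---|---|---|---|
| sum | one GNN; exponentially large features | every responsive GNN; polynomially bounded features | pseudo-polynomial time |
| mean | one GNN; exponentially large features | almost every responsive GNN; two feature vectors; constant gap | approximable to any additive error |
| max | GNN is part of the input | almost every responsive GNN; finitely many feature vectors; constant gap | polynomial time |

Since the weights are given, we cannot make the network compute Boolean gates. Instead we place the features where no ReLU changes its state, and encode the hard problem entirely in the graph. The most delicate case is max, where the choice of hard problem depends on the signs of the weights.

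Section 2 fixes notation and Section 3 states the results. Section 4 treats sum aggregation, and Section 5 treats mean and max. Section 6 gives the algorithms for two layers. Sections 7 and 8 discuss other work and limitations. The appendix contains a deletion-only variant and the proofs omitted from the body.

## 2 Preliminaries

We use the model of [9]. A *graph* is a triple $G=\langle V,E,X\rangle$ with $E\subseteq V\times V$ and $X:V\to\mathbb R^{d_0}$. We write $N(v)=\{u:(u,v)\in E\}$. Graphs given to algorithms have rational features.

### Graph Neural Networks

**Definition 1 (GNN).** An $L$-layer GNN $\mathcal A$ has dimensions $d_0,\dots,d_L$ with $d_L\ge2$, an aggregation function $\mathrm{aggr}\in\{\mathrm{sum},\mathrm{mean},\max\}$, and *weights* $C_\ell,A_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ and $b_\ell\in\mathbb R^{d_\ell}$. It computes $h^0=X$ and
$$h^\ell(v)=\mathrm{ReLU}\Big(C_\ell h^{\ell-1}(v)+A_\ell\operatorname*{aggr}_{u\in N(v)}h^{\ell-1}(u)+b_\ell\Big).$$
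Aggregation is entrywise, and the empty aggregate is $0$.

### Adversarial Robustness

For a vector $z$ and a class $c$, let $\mathrm{loss}_c(z)=\max_{k\ne c}z[k]-z[c]$.

**Definition 2 (Robustness).** An *instance* consists of a graph $G$, a target vertex $v$, a class $c$, a set $F\subseteq V\times V$ of *fragile* pairs, and budgets $\Delta$ and $\delta$. A *perturbation* switches at most $\Delta$ pairs of $F$ between edge and non-edge, at most $\delta$ of which enter any one vertex. The *value* $\mathrm{val}$ of the instance is the maximum of $\mathrm{loss}_c(h^L(v))$ over all perturbations. The problem $\mathrm{Rob}(\mathcal A)$ asks whether $\mathrm{val}\le0$.

The GNN $\mathcal A$ is fixed throughout, and constants may depend on it. For rational weights, $\mathrm{Rob}(\mathcal A)$ is in coNP, since one can guess a perturbation and evaluate the network. We call an edge outside $F$ *fixed*, and a non-edge in $F$ *insertable*. An instance is *$B$-bounded*, for a positive integer $B$, if all feature entries are multiples of $1/B$ in $[-B,B]$.

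## 3 The complexity of robustness for typical GNNs

Hardness cannot hold for almost all weights without some hypothesis. For example, if $L=3$ and all weights of the second layer are negative, then the output is constant. Our hypothesis concerns an ordinary feedforward network.

**Definition 3 (Profile).** The *profile* of $\mathcal A$ is given by $f^0(x)=x$ and $f^\ell(x)=\mathrm{ReLU}(z^\ell(x))$, where
$$z^\ell(x)=\begin{cases}(C_\ell+A_\ell)f^{\ell-1}(x)+b_\ell&\text{for mean and max},\\ A_\ell f^{\ell-1}(x)&\text{for sum}.\end{cases}$$

For mean and max, $f^L(x)$ is the output of $\mathcal A$ on a single vertex with feature $x$ and a self-loop. For sum, it is the leading term of the output when a large multiple of $x$ is sent along a path of length $L$.

**Definition 4 (Responsive GNN).** A GNN is *responsive* if there are a class $c$ and points $x_0,x_1$ such that $z^L(x)[c]>0$ on the segment $[x_0,x_1]$ and
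$$\mathrm{loss}_c(z^L(x_0))<0<\mathrm{loss}_c(z^L(x_1)).$$

Thus $c$ wins at $x_0$ and loses at $x_1$, and the final ReLU does not erase its score in between. This is an open condition on the weights. For mean and max it can be met with any dimensions, by passing on the first coordinate $t\in[\frac12,2]$ and outputting $(1,t,0,\dots,0)$.

**Theorem 1.** *Fix $L\ge3$ and dimensions $d_0,\dots,d_L$.*

*(a) For every responsive sum GNN $\mathcal A$ with rational weights, $\mathrm{Rob}(\mathcal A)$ is coNP-complete, even with integer features bounded by a polynomial in $|V|$. On such instances, the existence of an attack is W[1]-hard with parameter $\Delta$.*

*(b) There is a nonzero integer polynomial $\Pi$ in the weights with the following property. For every responsive mean or max GNN $\mathcal A$ with $\Pi(\mathcal A)\ne0$, there are a finite set $\Sigma\subseteq\mathbb Q^{d_0}$ and $\gamma>0$ such that distinguishing $\mathrm{val}\ge\gamma$ from $\mathrm{val}\le-\gamma$ is NP-hard on instances with features in $\Sigma$. For mean, two feature vectors suffice. In particular, $\mathrm{Rob}(\mathcal A)$ is coNP-complete if the weights are rational.*

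In all our hard instances there is no local budget, and $c$ is the unique prediction on the unperturbed graph. The next proposition shows that the hypothesis is typical.

**Proposition 1.** *Fix $L\ge3$, $d_L$ and $\eta>0$. Let the entries of all $C_\ell$ and $A_\ell$ be independent centred Gaussians, with a positive variance depending only on the matrix. If $d_0,\dots,d_{L-1}$ are large enough, then with probability at least $1-\eta$ the GNN is responsive for every choice of biases.*

The condition $\Pi\ne0$ is open and holds almost everywhere. So for a wide GNN with Gaussian weights and biases, with probability at least $1-\eta$, every sufficiently precise rounding has a strongly coNP-complete robustness problem.

**Theorem 2.** *Let $\mathcal A$ have rational weights and $L\le2$ layers. For arbitrary $F$, $\Delta$ and $\delta$:*

*(a) For max, $\mathrm{val}$ is computable in polynomial time.*

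*(b) For sum, $\mathrm{val}$ is computable on $B$-bounded instances in time polynomial in the input size and $B$.*

*(c) For mean, $\mathrm{val}$ is computable up to additive error $\varepsilon$ on $B$-bounded instances in time polynomial in the input size, $B$ and $1/\varepsilon$.*

Hence, unless $\mathrm P=\mathrm{NP}$, the conclusions of Theorem 1 fail for *every* rational GNN with two layers.

## 4 Hardness for sum aggregation

We prove Theorem 1(a) by reduction from Clique, which is NP-hard and W[1]-hard [5].

### Calibration

Take $c,x_0,x_1$ from Definition 4. By continuity we may assume that the points are rational. Put $z_0=z^L(x_0)$ and $z_1=z^L(x_1)$.

The function $\psi(t)=\mathrm{loss}_c(z_0+tz_1)$ is a maximum of rational affine functions. It is negative at $0$ and positive for large $t$, so it has a positive rational zero. The profile is positively homogeneous. We can therefore rescale $x_1$ so that this zero is $1$, and then rescale both points so that they are integral. Let $\gamma=-\psi(0)>0$. For $T>0$, convexity and homogeneity give
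$$\mathrm{loss}_c(Tz_0+tz_1)\ \begin{cases}\ge\gamma(t-T)&\text{if }t\ge T,\\ \le\gamma(t-T)&\text{if }0\le t\le T.\end{cases}\tag{1}$$

### The reduction

Given an undirected graph $H$ and $k\ge4$, put $K=\binom k2$, $\Delta=k+K$ and $T=4K-1$. The integer $\Lambda$ is chosen below. Our graph has levels $0,\dots,L$, and every edge and fragile pair goes up one level.

- Level 0 contains $s_0$ with feature $\Lambda Tx_0$ and $s_1$ with feature $2\Lambda x_1$. All other vertices have feature $0$.
- For each vertex $r$ of $H$, level 1 contains $w_r$, and $(s_1,w_r)$ is insertable.
- For each edge $e=\{r,r'\}$ of $H$, level 2 contains $u_e$, with fixed edges from $w_r$ and $w_{r'}$.
- There is a fixed path $v_3\to\dots\to v_L$, and each $(u_e,v_3)$ is insertable. The target is $v_L$.
- A fixed path of length $L$, with new inner vertices, leads from $s_0$ to $v_L$.

A perturbation selects a set $J$ of vertices and a set $I$ of edges of $H$ with $|I|+|J|\le k+K$. The number of walks from $s_1$ to $v_L$ is $t=\sum_{e\in I}|e\cap J|$. A $k$-clique gives $t=2K$.

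Suppose that $H$ has no $k$-clique. Put $j=|J|$, and let $e(J)$ be the number of edges inside $J$. We have $t\le2|I|$ and $t\le|I|+e(J)$.

- If $j>k$, then $t\le2|I|<2K$.
- If $j=k$, then $t\le K+e(J)<2K$.
- If $j<k$, then $\binom j2-j<K-k$ because $k\ge4$. So $t\le K+k-j+\binom j2<2K$.

Thus $2t-T=1$ is attainable if there is a $k$-clique, and otherwise always $2t-T\le-1$.

### The output

Let $\tilde h$ be the computation with all $C_\ell$ and $b_\ell$ replaced by zero. By homogeneity,
$$\tilde h^L(v_L)=\mathrm{ReLU}(Z),\qquad Z=\Lambda(Tz_0+2tz_1).$$
Since $Z[c]\ge\Lambda z_0[c]>0$, this output has loss $\max(\mathrm{loss}_c(Z),-Z[c])$. By (1), the loss is at least $\Lambda\gamma$ if $2t-T\ge1$, and at most $-\Lambda\min(\gamma,z_0[c])$ if $2t-T\le-1$.

It remains to compare $h$ with $\tilde h$. Let $n=|V|$. If $u$ has level greater than $\ell$, then $h^\ell(u)$ depends only on zero features, and induction gives $\|h^\ell(u)\|_\infty=O(n^\ell)$. Let $\epsilon_\ell$ be the maximum of $\|h^\ell(u)-\tilde h^\ell(u)\|_\infty$ over the vertices of level $\ell$. Then $\epsilon_0=0$ and
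$$\epsilon_\ell\le O(n)\,\epsilon_{\ell-1}+O(n^{\ell-1}).$$
So $\epsilon_L=O(n^L)$, independently of $\Lambda$. Taking $\Lambda$ to be a large constant times $n^L$, we obtain $\mathrm{val}\ge1$ if $H$ has a $k$-clique, and $\mathrm{val}\le-1$ otherwise. ∎

## 5 Hardness for mean and max aggregation

We now prove Theorem 1(b). We first define $\Pi$ and remove the ReLUs from the problem.

### Generic weights

A *pattern* is a sequence $S=(S_1,\dots,S_{L-1})$ with $S_\ell\subseteq\{1,\dots,d_\ell\}$. It is *live* if every $S_\ell$ is nonempty. Let $z_S^\ell$ be the affine map obtained from $z^\ell$ by replacing each hidden ReLU by the identity if it belongs to the pattern, and by zero otherwise.

For classes $c\ne c'$, put $\mu=z^L_S[c']-z^L_S[c]$. The *side functions* of $(S,c,c')$ are the functions $z_S^\ell[i]$ with $\ell<L$, and the functions $z_S^L[k]-z_S^L[c]$ with $k\notin\{c,c'\}$.

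For live $S$, put $S_0=\{1\}$. For $\ell<L$, let $\hat A_\ell$ be the submatrix of $A_\ell$ with rows $S_\ell$ and columns $S_{\ell-1}$. Let $\hat A_L$ be row $c'$ minus row $c$ of $A_L$, restricted to the columns $S_{L-1}$. Define $\hat C_\ell$ in the same way, and put
$$p=\hat A_1,\qquad q=\hat C_1,\qquad\kappa=\hat A_L\cdots\hat A_3,\qquad\omega=(\hat C_L+\hat A_L)\cdots(\hat C_1+\hat A_1).$$
Note that $\omega=\partial_1\mu$, the derivative in the first input coordinate. For $U\subseteq S_1$, let $p_U$ be $p$ with the entries outside $U$ set to zero.

**Definition 5 (Generic GNN).** A GNN is *generic* if, for all $S$ and $c\ne c'$, the following are nonzero:

- **(G1)** the number $\mu(0)$;
- **(G2)** if $S$ is live, $\lambda(0)\,\partial_1\mu-\mu(0)\,\partial_1\lambda$ for each side function $\lambda$;
- **(G3)** if $S$ is live, the numbers $\omega$ and $\kappa\hat A_2p$, and all entries of $p$ and $\kappa$;
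- **(G4)** if $S$ is live and $\emptyset\ne U\subseteq S_1$, all entries and $2\times2$ minors of the matrix with columns $\hat C_2p$ and $\hat A_2p_U$.

We let $\Pi$ be the product of all these quantities.

**Lemma 1.** *$\Pi$ is a nonzero polynomial in the weights.*

**Lemma 2.** *A generic responsive GNN has a point $x^*$ and classes $c\ne c'$ such that:*

1. *no entry of $z^\ell(x^*)$ with $\ell<L$ is zero, and the pattern $S$ of positive entries is live;*
2. *$z^L(x^*)[c]=z^L(x^*)[c']$, and this number is positive and exceeds all other entries of $z^L(x^*)$.*

We fix these $x^*,c,c',S$ for the rest of the section.

### Removing the activations

Given *labels* $\xi:V\to\mathbb R$, define
$$y^0=\xi,\qquad y^\ell(v)=\hat C_\ell y^{\ell-1}(v)+\hat A_\ell\operatorname*{aggr}_{u\in N(v)}y^{\ell-1}(u).$$
The final value $y^L(v)$ is a scalar. Intuitively, $y$ describes the response of $\mathcal A$ to small changes of the features around $x^*$.

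**Definition 6 (Separating reduction).** Consider a polynomial time map from an NP-hard problem, possibly with a promise, to labelled graphs with a target $v$, a fragile set and a global budget. It is *separating* if:

1. all labels come from one finite set, and every vertex has a fixed incoming edge;
2. there are constants $y_0$, $\gamma_0>0$ and $s\in\{\pm1\}$ such that $s(y^L(v)-y_0)\ge\gamma_0$ for some perturbation of each yes-instance, while $s(y^L(v)-y_0)\le-\gamma_0$ for all perturbations of no-instances and for all unperturbed graphs.

**Lemma 3.** *A separating reduction implies the conclusion of Theorem 1(b), with one feature vector for each label.*

Both of our reductions end in a *tail*: a fixed path $v_3\to\dots\to v_L$ with labels $0$ and target $v_L$, in which only $v_3$ receives further edges. Suppose that the aggregates of $y^0$ and $y^1$ over $N(v_3)$ are constant, meaning independent of the instance and the perturbation. By induction on $j$, the values $y^\ell(v_j)$ with $\ell<j$ are then constant. Therefore
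$$y^L(v_L)=\text{const}+\kappa\operatorname*{aggr}_{u\in N(v_3)}y^2(u).\tag{2}$$

### Mean aggregation

We use the gap version of bounded-degree Vertex Cover [10, 1]. There is $\zeta\in(0,1)$ such that, given a graph $H$ with $m\ge1$ edges and an integer $k$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge k+\zeta m$. Here $\tau$ is the size of a minimum vertex cover.

Take vertices $s_0$ and $s_1$ with fixed self-loops. The label of $s_1$ is $1$, and all other labels are $0$.

- For each vertex $r$ of $H$, add $w_r$ with a fixed edge from $s_0$ and an insertable edge from $s_1$. Call $w_r$ *active* if this edge is inserted.
- For each edge $e=\{r,r'\}$, add $u_e$ with a fixed edge from $s_0$ and insertable edges from $w_r$ and $w_{r'}$.
- Add a tail, with fixed edges from all $u_e$ to $v_3$. Put $\Delta=m+k$.

We have $y^1(w_r)=p/2$ if $w_r$ is active, and $y^1(w_r)=0$ otherwise. Also $y^1(s_0)=y^1(u_e)=0$. Let $g_e$ be the fraction of active vertices in $N(u_e)$, and let $\bar g=\frac1m\sum_eg_e$. By (2),
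$$y^L(v_L)=\text{const}+\tfrac12\,\kappa\hat A_2p\cdot\bar g,$$
and the coefficient of $\bar g$ is nonzero by (G3).

If $\tau\le k$, activate a minimum cover and insert one edge from an active vertex into each $u_e$. This gives $\bar g=\frac12$.

Conversely, take any perturbation. Let $j$ vertices be active, and let $m_i$ of the $u_e$ have exactly $i$ active in-neighbours. Then $\tau\le j+m_0$. The budget gives $j+m_1+2m_2\le m+k$, that is, $m_2\le k+m_0-j$. Hence
$$\sum_eg_e\le\frac{m_1}2+\frac{2m_2}3=\frac{m-m_0}2+\frac{m_2}6\le\frac m2-\frac{2m_0+j-k}6\le\frac m2-\frac{\tau-k}6.$$
In a no-instance this gives $\bar g\le\frac12-\frac\zeta6$. The unperturbed graph has $\bar g=0$. So the reduction is separating, and it uses two labels. ∎

### Max aggregation

With max, different coordinates may attain their maxima at different neighbours. We add vertices that dominate the unwanted coordinates, so that only one linear inequality remains.

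Choose $\sigma\in\{\pm1\}$ such that $U=\{j:\sigma p[j]>0\}$ is nonempty. Put $P=\sigma\hat C_2p$ and $Q=\sigma\hat A_2p_U$. Fix $i\in S_2$, and let $\alpha=P[i]$ and $\beta=Q[i]$. Both are nonzero by (G4).

**Definition 7 (Cell system).** Fix a finite set $D\subseteq\mathbb R$ and a threshold $\theta$. A *cell system* is a directed graph of *cells*, in which some arcs are fragile and some cells are *checked*.

Each cell has a nonempty list of values from $D$, and one *selector edge* for each value $a$ in its list. The selector with the smallest $\sigma a$ is fixed. The others are fragile, and may be initially present or absent. There is an unchecked *floor* cell with list $\{\min D\}$ and a fixed arc to every cell, including itself.

In a configuration of the fragile arcs and selectors, the *value* $a_u$ of a cell $u$ is the $a$ that maximises $\sigma a$ among its present selectors. Let $\bar a_u$ be the maximum of $a_w$ over the present arcs $w\to u$. The configuration is *valid* if
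$$\alpha a_u+\beta\bar a_u\le\theta\qquad\text{for every checked cell }u.$$

A cell with two values can start at either one, and changing it costs one unit of budget. If all fragile selectors of a cell are initially absent, each value in its list can be reached at cost at most one.

**Lemma 4.** *For fixed $D$ and $\theta$, a cell system can be translated in polynomial time into a labelled graph satisfying condition 1 of Definition 6. Its fragile pairs are exactly the fragile arcs and selectors, and in every configuration*
$$y^L(v_L)=\mathrm{const}+\kappa[i]\cdot\max\Big(0,\ \max_{u\text{ checked}}(\alpha a_u+\beta\bar a_u-\theta)\Big).$$

Since $D$ is finite, a violated inequality is violated by at least a positive constant. Also $\kappa[i]\ne0$. It therefore suffices to show that it is NP-hard to decide whether an initially invalid cell system can be made valid within a given budget. There are three cases.

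**Case $\beta<0$.** We reduce from Vertex Cover, given $H$ with at least one edge and a bound $k$. Let $D=\{0,1\}$, $\theta=\beta$ and $\Delta=k$. Each vertex of $H$ becomes an unchecked cell with list $D$ and initial value $0$. Each edge becomes a checked cell with list $\{0\}$ and fixed arcs from its endpoints. A checked cell satisfies its inequality exactly when $\bar a_u=1$. So the configuration is valid exactly when the changed cells form a vertex cover.

**Case $\alpha,\beta>0$.** We again use Vertex Cover, with $D=\{0,1\}$, $\theta=\max(\alpha,\beta)$ and $\Delta=k$. Each vertex becomes a checked cell with list $D$ and initial value $1$. Each edge becomes two opposite fixed arcs. An inequality fails exactly when $a_u=\bar a_u=1$. So again the configuration is valid exactly when the changed cells form a vertex cover.

**Case $\alpha<0<\beta$.** Put $\rho=-\alpha/\beta$ and $\theta=0$. Let $D=\{t_1<t_2<t_3\}$, where
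$$(t_1,t_2,t_3)=\begin{cases}(0,\ 1,\ \rho+1)&\text{if }\rho\ge1,\\(-2/\rho,\ -1,\ 0)&\text{if }\rho<1.\end{cases}$$
In both cases $t_j\le\rho t_{j'}$ holds exactly when $j\le j'$. The inequality at $u$ reads $\bar a_u\le\rho a_u$. So it holds exactly when $a_w\le a_u$ for every present arc $w\to u$.

We reduce from Three-Terminal Cut, which is NP-complete with unit weights [3]. The input is a connected graph $H$ with $n$ vertices, terminals $r_1,r_2,r_3$, and an integer $k$. The question is whether the vertices can be coloured with $1,2,3$ so that $r_j$ has colour $j$ and at most $k$ edges are bichromatic.

Let $K=n+1$. Replace each vertex by $K$ checked cells. The copies of $r_j$ have list $\{t_j\}$. All other copies have list $D$, with their fragile selectors initially absent. For each edge of $H$, join every copy of one endpoint to every copy of the other by two opposite arcs, both present and fragile. Put $\Delta=K^2k+Kn$. The initial configuration is invalid because $H$ is connected.

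Given a colouring with at most $k$ bichromatic edges, give the value $t_j$ to all copies of the vertices of colour $j$. This costs at most $Kn$. Then delete all arcs from a higher to a lower value, at cost at most $K^2k$. The result is valid.

Now suppose that no such colouring exists, and take a valid configuration. Choosing one copy of each vertex gives a colouring with at least $k+1$ bichromatic edges. Averaging over all choices shows that at least $K^2(k+1)$ adjacent pairs of copies have different values. Each such pair has lost an arc, so the cost is at least $K^2(k+1)>\Delta$.

This completes the proof of Theorem 1. ∎

## 6 Algorithms for two layers

We prove Theorem 2 by dynamic programming. The *summary* of a multiset of vectors consists of its size and either its entrywise maximum (for max) or its sum (for sum and mean). A summary determines the aggregate, and can be updated when a vector is added.

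### The first layer

For each vertex $u$, we compute the table of all pairs $(s,j)$ such that switching some $j\le\delta$ fragile pairs entering $u$ gives the input features of $N(u)$ the summary $s$. This is done by scanning the possible in-neighbours and keeping all reachable pairs. The summary $s$ determines $h^1(u)$. For $L=1$, we inspect the entries with $j\le\Delta$ in the table of the target $v$.

### The second layer

Fix a summary $s$ from the table of $v$, and hence a value of $h^1(v)$. We scan the vertices $u\in V$ and keep all reachable states. A state consists of:

- the summaries of $X$ and of $h^1$ over the in-neighbours of $v$ chosen so far;
- the number of switched pairs entering $v$;
- the total number of switched pairs.

At $u\ne v$, choose an entry from the table of $u$ and add its cost to the total. At $u=v$, use the fixed value of $h^1(v)$. In either case, decide whether $(u,v)$ is an edge, as far as $F$ allows, and update the state. At the end, keep the states that respect both budgets and whose summary of $X$ equals $s$.

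The pairs entering different vertices are distinct, so their choices interact only through the global budget. Hence the surviving states, over all $s$, are exactly the states of perturbations. Each determines $h^2(v)$, and we return the largest loss.

### The number of states

Let $n=|V|$, and recall that the dimensions are constant.

For max, each coordinate of a nonempty summary of $X$ is one of $n$ input numbers. So only polynomially many vectors $h^1(u)$ occur. Each coordinate of a nonempty summary of $h^1$ is a coordinate of one of them.

For sum, all coordinates of summaries have size $O(n^2B)$. They are multiples of $1/(B_0B)$, where $B_0$ is a common denominator of the weights.

For mean, the summaries of $X$ are counted as for sum, and the entries of $h^1$ have size $O(B)$. Before adding these entries to a summary, we round them to multiples of $\varepsilon/B_1$. This changes their mean by at most $\varepsilon/B_1$, and so changes the loss by at most $\varepsilon$ for a suitable constant $B_1$. Each coordinate of the summary then takes $O(nB/\varepsilon+n)$ values.

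In each case the number of states is polynomial in the stated parameters. ∎

## 7 Additional related work

Qiu, Wang, Khan and Wu [11] prove coNP-hardness results for robust counterfactual witnesses. Sandrock, Gärtner and Malhotra [13] also use Vertex Cover, and show tractability on bounded treewidth for GNNs with bounded aggregation. Bojchevski and Günnemann [2] give efficient certificates for models based on PageRank. Sälzer and Lange [12] study the decidability of verification over infinite sets of graphs.

Dropping the activations of a GNN is a familiar heuristic for finding attacks [15]. Lemma 3 uses a set of inputs on which such a simplification is exact. Dynamic programming over local and global budgets also appears in the certificates of [14].

## 8 Conclusion

From three layers on, hardness of structural robustness is a property of typical weights. Unless $\mathrm P=\mathrm{NP}$, no polynomial time partial oracle and branching rule can make the search of [9] polynomial for any GNN covered by Theorem 1, even if they are tailored to that network.

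Our results concern node classification on directed graphs. Theorem 1 uses edge insertions and a fragile set chosen by the reduction. Whether it holds with deletions alone remains open, and Appendix A gives only an explicit example in that setting. Responsiveness is a sufficient condition, and we do not classify the remaining networks. Finally, the exponents in Theorem 2 grow with the dimensions, so those algorithms are mainly of theoretical interest.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
2. A. Bojchevski, S. Günnemann. Certifiable robustness to graph perturbations. NeurIPS 2019.
3. E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.* 23, 1994.
4. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS 2016.
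5. R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoret. Comput. Sci.* 141, 1995.
6. B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Ann. Appl. Probab.* 33, 2023. arXiv:2107.01562.
7. C. Hojny, S. Zhang, J. Campos, R. Misener. Verifying message-passing neural networks via topology-based bounds tightening. ICML 2024.
8. M. Liu, C.-H. Lu, M. Kwiatkowska. Exact verification of graph neural networks with incremental constraint solving. arXiv:2508.09320.
9. C.-H. Lu, T. Tan, M. Benedikt. Robustness verification of graph neural networks via lightweight satisfiability testing. arXiv:2510.18591.
10. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
11. D. Qiu, M. Wang, A. Khan, Y. Wu. Generating robust counterfactual witnesses for graph neural networks. arXiv:2404.19519.
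12. M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. arXiv:2206.05070.
13. C. Sandrock, T. Gärtner, S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457.
14. J. Schuchardt, Y. Scholten, S. Günnemann. Provable adversarial robustness for group equivariant tasks: graphs, point clouds, molecules, and more. arXiv:2312.02708.
15. D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. KDD 2018.

## Appendix A. A variant for deletion-only perturbations

The reductions of [9] only delete edges. In that setting, too, a fixed GNN without large features suffices for max and sum.

**Proposition 2.** *For max and for sum, there is a GNN with dimensions $(1,1,1,2)$ whose robustness problem is coNP-complete when $F=E$ and all features equal $1$.*

*Proof.* Write $g$ for the aggregate received at a layer. The first two layers compute $\mathrm{ReLU}(1-g)$, and the third computes $\mathrm{ReLU}(g,1-g)$. Let $c=1$.

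Given a Vertex Cover instance $(H,k)$, take a vertex $s$ and edges $s\to w_r$ for all vertices $r$ of $H$. For each edge $e=\{r,r'\}$, take $k+1$ vertices $u_{e,j}$, each with edges from $w_r$ and $w_{r'}$ and an edge to the target $v$. Let $\Delta=k$.

For a perturbation, let $J$ be the set of $r$ for which $s\to w_r$ is deleted. Then $h^1(w_r)$ is $1$ for $r\in J$ and $0$ otherwise. So $h^2(u_{e,j})$ is $0$ if $u_{e,j}$ retains an in-neighbour $w_r$ with $r\in J$, and $1$ otherwise. The loss is positive exactly when all remaining in-neighbours of $v$ have $h^2=0$.

A vertex cover of size at most $k$ therefore gives an attack. Conversely, for each $e$ some edge $u_{e,j}\to v$ survives, so in any attack $J$ is a vertex cover. ∎

## Appendix B. Missing proofs

### B.1 Proof of Lemma 1

We show that each factor of $\Pi$ is a nonzero polynomial. The factor in (G1) contains $b_L[c']$ with coefficient $1$.

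For live $S$, set all matrix entries to $1$, except that row $c$ of $C_L$ and of $A_L$ is $0$. Then all quantities in (G3), all matrix entries in (G4), and all derivatives $\partial_1\lambda$ of side functions are positive. The coefficient of $b_L[c']$ in (G2) is $-\partial_1\lambda$, so that factor is nonzero as well. For a minor in (G4), additionally set one of its two rows of $C_2$ to zero. Up to sign, the minor becomes a product of two positive numbers. ∎

### B.2 Proof of Lemma 2

For live $S$, condition (G2) shows that $\mu$ and each side function $\lambda$ are linearly independent affine functions. So their common zero set is empty or an affine subspace of codimension two. Call these finitely many subspaces, over all live $S$ and all pairs of classes, *bad*.

Take $c,x_0,x_1$ from Definition 4. Its conditions survive small changes of the endpoints. Move $x_0$ off all bad subspaces. If $[x_0,x_1]$ meets a bad subspace $W$, then $x_1$ lies in the hyperplane spanned by $W$ and $x_0$. After moving $x_1$ off these hyperplanes, the segment meets no bad subspace.

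By continuity, the segment contains a point $x^*$ with $\mathrm{loss}_c(z^L(x^*))=0$. Choose $c'\ne c$ attaining the maximum in this loss, and let $S$ be the pattern of positive hidden entries at $x^*$. Then $z_S^\ell(x^*)=z^\ell(x^*)$ for all $\ell$, and so $\mu(x^*)=0$.

If $S$ were not live, $\mu$ would be constant, contradicting (G1). Since $x^*$ lies in no bad subspace, no side function vanishes there. Together with $z^L(x^*)[c]>0$, this gives both claims. ∎

### B.3 Proof of Lemma 3

On nonempty multisets, mean and max commute with translations and with positive scalings. They are also 1-Lipschitz in the maximum norm. By condition 1 of Definition 6, all neighbourhoods are nonempty in every perturbation.

Adding $t$ to all labels therefore adds $t\omega$ to $y^L$. Since $\omega\ne0$, we may assume that $y_0=0$. Moreover, all $y^\ell(u)$ are bounded by a constant independent of the graph.

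Give $u$ the feature $x^*+\varepsilon\xi(u)e_1$, where $e_1$ is the first unit vector. We claim that for a small constant $\varepsilon>0$ and all $\ell<L$,
$$h^\ell(u)=f^\ell(x^*)+\varepsilon y^\ell(u),$$
where $y^\ell(u)$ is padded with zeros outside $S_\ell$. This holds for $\ell=0$. If it holds for $\ell-1$, the argument of the ReLU at layer $\ell$ is
$$z^\ell(x^*)+\varepsilon\Big(C_\ell y^{\ell-1}(u)+A_\ell\operatorname*{aggr}_{w\in N(u)}y^{\ell-1}(w)\Big).$$
For $\ell<L$ and small $\varepsilon$, its entries have the signs of $z^\ell(x^*)$, by Lemma 2. This proves the claim.

For $\ell=L$, the entries $c$ and $c'$ stay positive and above all others. Thus
$$\mathrm{loss}_c(h^L(v))=\varepsilon y^L(v),\qquad\mathrm{loss}_{c'}(h^L(v))=-\varepsilon y^L(v).$$
We use the class $c$ if $s=1$, and the class $c'$ if $s=-1$. Yes-instances then have $\mathrm{val}\ge\varepsilon\gamma_0$, and no-instances have $\mathrm{val}\le-\varepsilon\gamma_0$.

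Finally, the output is Lipschitz in the features, with a constant independent of the graph. So we can replace the finitely many feature vectors by nearby rational vectors and take $\gamma=\varepsilon\gamma_0/2$. ∎

### B.4 Proof of Lemma 4

**Guards.** For a constant $N>0$, put
$$(a^\pm,\bar a^\pm)=(\theta/\alpha,\,0)\pm N(\beta,-\alpha).$$
Coordinate $i$ of $a^\pm P+\bar a^\pm Q$ equals $\theta$. Any other coordinate $i'$ equals
$$\theta P[i']/\alpha\pm N\big(\beta P[i']-\alpha Q[i']\big),$$
and the coefficient of $N$ is nonzero by (G4). Choose $N$ so large that $D$ lies between $a^-$ and $a^+$, and that in each coordinate $i'\ne i$ one of these two numbers is at least $(aP+\bar aQ)[i']$ for all $a,\bar a\in D$.

Add two *guard* cells with lists $\{a^+\}$ and $\{a^-\}$. The only arc into each guard is fixed and comes from a new cell, with list $\{\bar a^+\}$ or $\{\bar a^-\}$ respectively. The only arc into each new cell is a fixed self-loop.

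Let $R>0$ bound the absolute values of all elements of $D$ and of these four numbers. By (G3), we can choose $M$ with
$$M|p[j]|\ge R\big(2|q[j]|+|p[j]|\big)\qquad\text{for all }j\in S_1.\tag{3}$$

**The graph.** A *probe* $\pi(t,t')$ is a vertex with label $t$ and a single, fixed incoming edge. This edge comes from a vertex with label $t'$ and a fixed self-loop. A probe has $y^1=tq+t'p$.

Every cell becomes a vertex with label $-R$, and arcs become edges. The selector for a value $a$ is an edge from a probe $\pi(\sigma a,-\sigma M)$. Every cell also has a fixed edge from a *mask* $\pi(-R,-2\sigma M)$. Finally, add a tail, with fixed edges to $v_3$ from the two guards and from all checked cells. Condition 1 of Definition 6 holds.

**The first layer.** The largest label in the neighbourhood of a cell $u$ is $\sigma a_u$. Hence
$$y^1(u)=-Rq+a_u\sigma p.\tag{4}$$

**The second layer.** Consider coordinate $j$ of $y^1$ over the neighbourhood of a cell $u$. We use (3) in both cases.

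- Suppose $\sigma p[j]>0$. Every probe contributes at most $R|q[j]|-M|p[j]|\le-R|q[j]|-R|p[j]|$, and every cell contributes at least the latter number. So the maximum is attained at a cell, and equals $-Rq[j]+\bar a_u\sigma p[j]$.
- Suppose $\sigma p[j]<0$. The mask contributes $-Rq[j]+2M|p[j]|\ge R|q[j]|+M|p[j]|$, and every other in-neighbour contributes at most the latter number. So the maximum is the constant contributed by the mask.

Thus the aggregate is $\bar a_u\sigma p_U$ plus a constant vector. Together with (4), this gives
$$y^2(u)=Y+a_uP+\bar a_uQ,$$
where $Y$ is the same constant vector for all cells.

**The tail.** Over $N(v_3)$, the maximum of $y^0$ is $-R$. By (4), each coordinate of $y^1$ is maximised at a guard, so its maximum is constant. The same holds for each coordinate $i'\ne i$ of $y^2$, by the choice of $N$. In coordinate $i$, the maximum of $y^2$ is
$$Y[i]+\max\Big(\theta,\ \max_{u\text{ checked}}(\alpha a_u+\beta\bar a_u)\Big).$$
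The lemma now follows from (2). ∎

### B.5 Proof of Proposition 1

Let $g$ be the map $z^L$ with all biases removed. It is positively homogeneous, and $z^L-g$ is bounded on $\mathbb R^{d_0}$. If $g$ satisfies the conditions of Definition 4 on a segment, then $z^L$ satisfies them on a sufficiently large multiple of that segment. So it suffices to treat $g$.

Each matrix of $g$ has i.i.d. centred Gaussian entries. Restrict $g$ to the unit ball in the first $r$ input coordinates, where $r$ is chosen below. Rescaling a matrix only rescales $g$, so we may assume that each variance is $2$ divided by the number of columns.

We use two published facts.

- As the hidden dimensions tend to infinity, $g$ converges weakly, in the space of continuous functions on the ball, to a process with i.i.d. centred Gaussian coordinates $Z_1,\dots,Z_{d_L}$ [6, Theorem 1.2]. On the unit sphere their covariance is a positive multiple of $\Phi(\langle x,x'\rangle)$. Here $\Phi$ is the $(L-1)$-fold composition of $\varphi(\rho)=2\,\mathbb E[\mathrm{ReLU}(\Gamma)\,\mathrm{ReLU}(\Gamma')]$, where $\Gamma,\Gamma'$ are standard Gaussians with correlation $\rho$.
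- The function $\varphi$ is a power series with nonnegative coefficients, with $\varphi'(0)=\frac12$ and $\varphi(1)=\varphi'(1)=1$ [4].

It follows that $\Phi$ has nonnegative coefficients, a linear coefficient $a>0$, and $\Phi(1)=\Phi'(1)=1$. Up to a positive factor, we may therefore write on the sphere
$$Z_k(x)=\sqrt a\,\langle Y_k,x\rangle+R_k(x).$$
The $Y_k$ are standard Gaussian vectors in $\mathbb R^r$, the $R_k$ are centred Gaussian processes with covariance $\Phi(\langle x,x'\rangle)-a\langle x,x'\rangle$, and all are independent. Since $\mathbb E(R_k(x)-R_k(x'))^2\le\|x-x'\|^2$, we may take $R_k$ to be continuous. The distribution of the maximum of $|R_k|$ on a great circle depends neither on the circle nor on $r$.

Let $x_0$ and $x_1$ be the unit vectors in the directions of $Y_1$ and $Y_1+2Y_2$. As $r\to\infty$, the law of large numbers gives, in probability,
$$\frac{(\langle Y_k,x_0\rangle)_k}{\sqrt r}\to(1,0,0,\dots),\qquad\frac{(\langle Y_k,x_1\rangle)_k}{\sqrt r}\to\frac{(1,2,0,\dots)}{\sqrt5}.$$
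Each point of the shorter arc from $x_0$ to $x_1$ has the form $sx_0+tx_1$ with $s,t\ge0$ and $s+t\ge1$. So with probability tending to one, $\langle Y_1,x\rangle\ge\sqrt r/3$ on the whole arc. The arc is independent of the $R_k$, so these processes are bounded in probability on it, uniformly in $r$.

Hence, for $r$ large enough, the following hold together with probability greater than $1-\eta/2$: $Z_1$ is positive on the arc, class $1$ strictly wins at $x_0$, and class $1$ loses at $x_1$. The limit process is positively homogeneous, so $Z_1$ is then positive on the segment $[x_0,x_1]$ as well.

The functions that satisfy Definition 4 on some segment in the ball form an open set. By the portmanteau theorem, $g$ belongs to this set with probability at least $1-\eta$, once $d_0\ge r$ and the hidden dimensions are large enough. ∎
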